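\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,float}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Fn}{F_{\mathrm{near}}}
\newcommand{\Ff}{F_{\mathrm{far}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}

\begin{document}

\title{A random-batch Monte Carlo method with nearly linear cost for periodic one-dimensional Riesz and log gases at every temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a random-batch Monte Carlo method whose total cost, burn-in included, is nearly linear in the number of particles. It applies to $N$ particles at unit density on a circle, with no external potential, interacting through a convex kernel whose second derivative is comparable to a power at short distance and to $r^{-\alpha-2}$, $\alpha\ge0$, at long distance. This includes the logarithmic kernel and all Riesz kernels $|x|^{-\alpha}$. For large $N$ and $\eps\ge\exp(-N^c)$, a sample within total variation distance $\eps$ of the Gibbs measure is produced with $N\,\mathrm{polylog}(N/\eps)$ expected arithmetic operations and kernel evaluations. For any $\beta_0>0$, the bound is uniform over inverse temperatures $\beta\ge\beta_0$. A move translates a whole block of particles. Nearby pairs enter the acceptance test exactly, and distant pairs enter through a Poisson batch. The main step of the proof is an entropy contraction estimate that tolerates the singularity of the kernel. The method also samples Dyson's log gas on the line in $O(N^{1+\kappa})$ operations, for any fixed $\kappa,\beta>0$ and uniformly convex $C^4$ potential, given the quantiles of the equilibrium measure.
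\end{abstract}

\section{Introduction}

Equilibrium properties of a system of $N$ particles with pair interactions are averages under a Gibbs distribution
\begin{gather}\label{eq:gibbs}
\pi(x)\propto\exp[-\beta H(x)],\qquad H(x)=\sum_i V_N(x_i)+\sum_{i<j}u(|x_i-x_j|).
\end{gather}
When $u$ has long range, a direct evaluation of $H$ takes order $N^2$ operations, and a Metropolis move takes order $N$. Li, Xu and Zhao \cite{LXZ} reduced the cost of a move to $O(1)$. They split off the singular part of $u$ and replaced the sum over the smooth part by a random batch. Their error estimate concerns one move, and they left open how to choose the splitting so that the chain relaxes quickly. The number of moves matters as much as their price. The underlying question is therefore whether one accurate sample from \eqref{eq:gibbs}, with a singular long-range kernel, can be produced at a \emph{total} cost nearly linear in $N$.

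There are several other ways to make a move cheap, such as the cell-veto algorithm \cite{KK} and multilevel kernel splitting \cite{GJLZ}. They do not come with bounds on the mixing time. Spectral gaps uniform in $N$ have been proved for Coulomb gases in the weakly coupled mean-field scaling \cite{BM,GLNW}. For lattice systems in one dimension with long-range interactions, quasi-polynomial algorithms are known at any fixed temperature \cite{AKKK}.

In one dimension, a convex kernel makes the law of the ordered particles log-concave. General log-concave samplers now use very few gradient queries when the condition number is bounded \cite{CCDR,OAI}. Here, however, the Hessian is unbounded, and a gradient is a sum of order $N^2$ terms. The finite-sum bound in \cite{CCDR} also contains the number of terms. For the logarithmic kernel, the Gaussian and circular ensembles have sparse matrix models \cite{DE,KN}, which can be combined with fast eigenvalue solvers. Approximate transport maps \cite{BFG} relate sufficiently smooth potentials to the Gaussian case, and numerical methods for more general log gases are studied in \cite{CF,GBV}. No matrix model is known for $|x|^{-\alpha}$, the model kernel of \cite{LXZ}. We know of no earlier sampler with a proved subquadratic cost for the long-range Riesz gas at an arbitrary temperature.

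In this paper we answer the question for two one-dimensional models. In both results $N$ is large and the total variation error $\eps$ may be as small as $\exp(-N^c)$.
\begin{itemize}
\item For the periodic gas at unit density, with no external potential and a convex kernel satisfying \eqref{eq:kernel} below, the expected cost is $CN\log^C(N/\eps)$, uniformly in $\beta\ge\beta_0>0$ (Theorem \ref{thm:periodic}). The logarithmic kernel and all Riesz exponents $\alpha>0$ are included. The kernel is accessed only through values of $u$ and $u'$, and most pairs of particles are never examined. Since the output has size $N$, the bound is optimal up to the logarithmic factor.
\item For the log gas on the line, with a uniformly convex $C^4$ potential and fixed $\beta,\kappa>0$, the expected cost is $CN^{1+\kappa}$, given the quantiles of the equilibrium measure (Theorem \ref{thm:dyson}). This includes the Dyson example of \cite{LXZ}.
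\end{itemize}
Neither result has a weak-coupling assumption. Higher dimensions and nonconvex kernels are not covered.

The method keeps the splitting and the random batch of \cite{LXZ}, but changes the move. We resample one \emph{gap} between neighbors, which translates a whole block of particles. To see why this helps, consider equally spaced particles. In the gap variables, the nearest-neighbor terms bound the Hessian of $H$ from below by a constant. Its diagonal entries are of order $\sum_{k\le N}k\,u''(k)=O(\log N)$. Thus a rigid shift of a macroscopic block costs hardly more energy than a shift of one particle.

Several ingredients come from earlier work. Collective moves are the basis of multigrid Monte Carlo \cite{GS}, and shifts across the cuts of a tree are used for Laplacian linear systems in \cite{HJPW}. The exact Poisson batch is due to Zhang and De Sa \cite{ZD}. Centering the terms at a reference point is the control variate idea of \cite{BFR}. Our entropy argument follows Ascolani, Lavenant and Zanella \cite{ALZ}, who assume a Lipschitz gradient. The rigidity of the periodic gas is of the type proved by Boursier \cite{B1,B2}; see also \cite{Pei}. The new steps are Lemma \ref{lem:key}, which removes the smoothness assumption by charging every singular term to a nearest-neighbor term, and a splitting for which both the batch size and the contraction rate are controlled at \emph{every} state of the chain.

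Section \ref{sec:split} describes the splitting and the move. Section \ref{sec:alg} proves the entropy contraction and bounds the cost. Section \ref{sec:ex} applies these results to the two models, and Section \ref{sec:conc} concludes.

\section{Splitting in the gap variables}\label{sec:split}

Fix $\alpha,\sigma\ge0$ and $\Gamma\ge1$. Our assumption on the kernel is
\begin{gather}\label{eq:kernel}
\Gamma^{-1}g(r)\le u''(r)\le\Gamma g(r),\qquad
g(r)=\begin{cases}r^{-\sigma},&0<r\le1,\\ r^{-\alpha-2},&r\ge1.\end{cases}
\end{gather}
In Sections \ref{sec:split} and \ref{sec:alg}, the constants $c,C>0$ depend only on $\alpha,\sigma,\Gamma$. The function $g$ is nonincreasing and satisfies $g(r/2)\le Cg(r)$. We consider two models.
\begin{itemize}
\item[(P)] The particles lie in $\bbR/N\mathbb Z$, identified with $[0,N)$, and $V_N=0$. The kernel $u\in C^2(0,N)$ satisfies $u(r)=u(N-r)$, and \eqref{eq:kernel} holds for $r\le N/2$.
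\item[(D)] The particles lie in $\bbR$, $u(r)=-\log r$, and $V_N=NV/2$ with $V\in C^4(\bbR)$ and $\inf V''>0$.
\end{itemize}
Model (P) includes $u(r)=-\log\sin(\pi r/N)$ and the periodic Riesz kernel, for which
\[
u''(r)=\alpha(\alpha+1)\sum_{n\in\mathbb Z}|r+nN|^{-\alpha-2}.
\]
One may also add a steeper repulsive power as a core. In these examples $\Gamma$ is independent of $N$.

Order the particles as $x_1<\dots<x_N$, and put $y_a=x_{a+1}-x_a$ for $1\le a\le N-1$. In model (P) these are the only variables, and $y_N:=N-\sum_{a<N}y_a$. In model (D) we add the variable $y_0=x_m$, where $m=\lceil N/2\rceil$. Let $\cA$ be the set of indices of the variables.

The terms of $\beta H$ are indexed by sets $e$. For a pair $e=\{i,j\}$ with $i<j$, put $r_e=x_j-x_i$ and $v_e=\beta u$. In model (D) there are also singletons $e=\{j\}$, with $r_e=x_j$ and $v_e=\beta V_N$. Each $r_e$ is a linear form in $y$ with coefficients in $\{0,\pm1\}$. We write $e\sim a$ if it involves $y_a$. Given a reference configuration $y^\circ$ with positive gaps, put $r_e^\circ=r_e(y^\circ)$ and
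\[
\psi_e(r)=v_e(r)-v_e(r_e^\circ)-v_e'(r_e^\circ)(r-r_e^\circ)\ge0 .
\]
Then $\beta H=\mathrm{const}+\sum_af_a(y_a-y_a^\circ)+\sum_e\psi_e(r_e)$, where $f_a=\beta\,\partial_{y_a}H(y^\circ)$.

\subsection{The split energy}

Fix an integer $K\ge1$. A pair is \emph{near} if $j-i\le K$. All other terms, including the singletons, are \emph{far}. For each far term we choose $w_e>0$ and a closed interval $D_e$ in the domain of $v_e$, with
\[
r_e^\circ\in D_e\subset[r_e^\circ-w_e,r_e^\circ+w_e].
\]
Let $\phi_e$ equal $\psi_e$ on $D_e$, continued along its tangent lines outside $D_e$. Let $L_e$ be the Lipschitz constant of $\phi_e'$. Then $\phi_e$ is convex and nonnegative, and $|\phi_e'|\le L_ew_e$ on $\bbR$.

We also choose $d_a>0$ and let $J_a=(y_a^\circ-d_a,y_a^\circ+d_a)$, intersected with $(0,\infty)$ when $a\ge1$. On the box $Q=\prod_{a\in\cA}J_a$ define $F=\Fn+\Ff$ by
\begin{gather}\label{eq:F}
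\Fn=\sum_af_a(y_a-y_a^\circ)+\sum_{e\text{ near}}\psi_e(r_e),\qquad \Ff=\sum_{e\text{ far}}\phi_e(r_e).
\end{gather}
Each model needs one extra term, which will be removed by a final rejection.
\begin{itemize}
\item In model (P) the pair $\{1,N\}$ will be far. We add $A(1-y_N)_+^2=A(r_e-r_e^\circ)_+^2$ to its $\psi_e$ before forming $\phi_e$. The constant $A>0$ is chosen later.
\item In model (D) we add $h_0(y_0)=(y_0-y_0^\circ)^2/d_0^2$ to $\Fn$.
\end{itemize}
With these terms included, let $\mu\propto \ee^{-F}$ on $Q$. The function $F$ is convex. The near terms keep their singularities, since $J_a$ may reach $0$.

Write $\hat\imath=\min(i,N+1-i)$, and define the weights
\[
\omega_a(i)=\frac1{1+|i-a|}+\frac1{\hat\imath},\qquad \omega_a(e)=\prod_{i\in e}\omega_a(i),\qquad |\omega_a|=\sum_{i=1}^N\omega_a(i)\le C\log N .
\]
Let $N\ge3$ and $\log N\le R\le N$. We call the splitting \emph{$R$-admissible} if the following conditions hold.
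\begin{itemize}
\item[(S1)] $K\le R$, and \eqref{eq:kernel} holds at all values that $r_e$ takes on $Q$, for every near $e$.
\item[(S2)] $d_a|f_a|\le R$ for all $a$. For $a,b\ge1$ with $|a-b|\le K$, we have $d_b\le Rd_a$ and
\[
R^{-1}\le\beta d_a^2\,g(y_a^\circ+d_a)\le\beta d_a^2\,g(y_a^\circ)\le R .
\]
\item[(S3)] If $e$ is far and $e\sim a$, then $d_a\le Rw_e$ and $d_aw_eL_e\le R\,\omega_a(e)$.
\end{itemize}
These conditions are assumed in Sections \ref{sec:split} and \ref{sec:alg}, and verified in Section \ref{sec:ex}. Until then, the only property of the numbers $f_a$ that we use is (S2).

\subsection{The Markov move}

Fix $a$ and all variables except $y_a$. We write $F[t]$, $\phi_e[t]$, and so on, for the values at $y_a=t$. For far $e\sim a$, put
\[
m_e=R\,\omega_a(e),\qquad B=R(|\omega_a|+|\omega_a|^2),\qquad \rho_e(t)=(B+1)m_e+\phi_e[y_a^\circ]-\phi_e[t].
\]
By (S3), for all $t\in J_a$,
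\begin{gather}\label{eq:rates}
Bm_e\le\rho_e(t)\le(B+2)m_e,\qquad \sum_em_e\le B\le CR^3 .
\end{gather}
A move consists of three steps.

\medskip
{\it Step 1 ---} Choose $a\in\cA$ uniformly. Let $t=y_a$, and draw $t^*$ uniformly from $J_a$.

{\it Step 2 ---} Draw the batch, that is, independent counts $n_e\sim\mathrm{Poisson}(\rho_e(t))$ for the far terms $e\sim a$.

{\it Step 3 ---} Set $y_a\leftarrow t^*$ with probability
\begin{gather}\label{eq:acc}
\min\Big\{1,\ \ee^{\Fn[t]-\Fn[t^*]}\prod_{e:\,n_e>0}\Big(\frac{\rho_e(t^*)}{\rho_e(t)}\Big)^{n_e}\Big\}.
\end{gather}

Let $P_a$ be the transition kernel for a given $a$, and let $P$ be the average of the $P_a$. Let $\mu_a(t)$ be the conditional density of $y_a$ under $\mu$, given the other variables. Let $\Pi_a$ be the kernel that resamples $y_a$ from $\mu_a$.

\begin{lemma}\label{lem:density}
On $Q$ we have $d_a\partial_aF\le CR^5$. If $y_a\ge y_a^\circ$, we also have $d_a\partial_aF\ge-CR^5$. Moreover, $\sup_t\mu_a(t)\le CR^5/d_a$ for all values of the other variables.
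\end{lemma}

\begin{proof}
By (S2) and (S3), the linear term, $h_0$ and the far terms contribute at most $CR^3$ to $d_a|\partial_aF|$. There are at most $K^2$ near terms $e\sim a$. Each satisfies $r_e^\circ\ge y_a^\circ$ and $|r_e-r_e^\circ|\le KRd_a$. If $r_e\ge y_a^\circ$, then
\[
d_a|\psi_e'(r_e)|\le\Gamma\beta g(y_a^\circ)KRd_a^2\le CR^3 .
\]
If $r_e<y_a^\circ$, which requires $y_a<y_a^\circ$, then $\psi_e'(r_e)\le0$. This proves the derivative bounds.

Let $\ell=cd_aR^{-5}\le d_a/2$, with $c$ small. If $t\le y_a^\circ+d_a/2$, then $F[\cdot]\le F[t]+1$ on $(t,t+\ell)$. Otherwise the same holds on $(t-\ell,t)$. In both cases $1\ge\ee^{-1}\ell\,\mu_a(t)$.
\end{proof}

\begin{theorem}\label{thm:balance}
For an $R$-admissible splitting, each $P_a$ satisfies detailed balance with respect to $\mu$. Moreover, $P_a(y,\cdot)\ge cR^{-5}\,\Pi_a(y,\cdot)$ for all $y\in Q$.
\end{theorem}

\begin{proof}
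Let $p(n\mid t)$ be the law of the batch. Since $\phi_e[t]+\rho_e(t)$ does not depend on $t$,
\[
\mu_a(t)\,p(n\mid t)\propto\ee^{-\Fn[t]}\prod_e\frac{\rho_e(t)^{n_e}}{n_e!}.
\]
By \eqref{eq:acc}, the density $k(t,t^*)$ of an accepted move therefore satisfies
\[
\mu_a(t)k(t,t^*)=\frac1{|J_a|}\sum_n\min\big\{\mu_a(t)p(n\mid t),\ \mu_a(t^*)p(n\mid t^*)\big\}.
\]
This is symmetric in $t$ and $t^*$, which proves detailed balance.

By \eqref{eq:rates}, $\sum_e(\sqrt{\rho_e(t)}-\sqrt{\rho_e(t^*)})^2\le\sum_em_e/B\le1$. The Cauchy--Schwarz inequality gives
\begin{align*}
\sum_n\min\{p(n\mid t),p(n\mid t^*)\}&\ge\frac12\Big(\sum_n\sqrt{p(n\mid t)p(n\mid t^*)}\Big)^2\\
&=\frac12\exp\Big[-\sum_e\big(\sqrt{\rho_e(t)}-\sqrt{\rho_e(t^*)}\big)^2\Big]\ge\frac1{2\ee}.
\end{align*}
Hence $k(t,t^*)\ge\mu_a(t^*)/(2\ee|J_a|\sup\mu_a)$. Lemma \ref{lem:density} and $|J_a|\le2d_a$ complete the proof.
\end{proof}

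\section{Convergence of the random batch algorithm}\label{sec:alg}

\subsection{Entropy contraction}

Let $\mathbf e_a$ denote the coordinate vectors. For $y,y+\delta\in Q$ and $0<\theta<1$, define
\[
\cD(\psi)=\sum_a\big[\psi(y+\theta\delta_a\mathbf e_a)-\psi(y)\big]-\theta\big[\psi(y+\delta)-\psi(y)\big].
\]
This is linear in the function $\psi$ and vanishes when $\psi$ is affine. We write $\KL(\nu)$ for the relative entropy of $\nu$ with respect to $\mu$. The next lemma isolates the transport argument of \cite{ALZ}. Its proof is in Appendix \ref{app:entropy}.

\begin{lemma}\label{lem:entropy}
Suppose that, for some $\theta\in(0,1)$, $\cD(F)\le0$ whenever $y,y+\delta\in Q$. Then every probability measure $\nu$ on $Q$ satisfies
\[
\sum_{a\in\cA}\KL(\nu\Pi_a)\le(|\cA|-\theta)\,\KL(\nu).
\]
\end{lemma}

We now verify the hypothesis, although the Hessian of $F$ may be unbounded.

\begin{lemma}\label{lem:key}
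For an $R$-admissible splitting and $\theta=cR^{-5}$ with $c$ small, $\cD(F)\le0$ whenever $y,y+\delta\in Q$.
\end{lemma}

\begin{proof}
We may assume $\theta\le1/4$. We treat three kinds of terms.

\emph{Terms in one variable.} For $a\ge1$ let $h_a=\psi_{\{a,a+1\}}$. Then $\cD(h_a)=-G_a$ for every $a\in\cA$, where
\begin{gather}\label{eq:gain}
G_a=\int_0^{|\delta_a|}\min\{(1-\theta)s,\ \theta(|\delta_a|-s)\}\,h_a''(y_a+s\operatorname{sgn}\delta_a)\,ds .
\end{gather}
By (S1), (S2) and the definition of $h_0$, we have $h_a''\ge c/(Rd_a^2)$ on $J_a$. Hence
\begin{gather}\label{eq:gain1}
G_a\ge c\,\theta\,\delta_a^2/(Rd_a^2).
\end{gather}

\emph{Far terms.} Apply the quadratic upper bound to each coordinate increment in $\cD(\phi_e)$, and convexity to the full increment. The linear parts cancel, so $\cD(\phi_e)\le\frac12\theta^2L_e\sum_{a:\,e\sim a}\delta_a^2$. By (S3), the sum of $d_a^2L_e$ over the far terms $e\sim a$ is at most $CR^4$. With \eqref{eq:gain1} this gives
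\begin{gather}\label{eq:far}
\cD(\Ff)\le C\theta R^5\sum_aG_a .
\end{gather}

\emph{Near pairs with $j-i\ge2$.} Fix such a pair $e$. Put $r=r_e(y)$ and
\[
S=\sum_{a=i}^{j-1}(\delta_a)_+,\qquad T=\sum_{a=i}^{j-1}(-\delta_a)_+,\qquad \Phi(z)=\int_0^zg(r+s)\,ds .
\]
Since all $y_a+\delta_a$ are positive, $T<r$. The increments of a convex function are superadditive when they all have the same sign. We apply this to the positive and negative $\delta_a$ separately, and use convexity for the full increment:
\begin{align*}
\cD(\psi_e)&\le\psi_e(r+\theta S)+\psi_e(r-\theta T)-\psi_e(r+\theta S-\theta T)-\psi_e(r)\\
&=\int_0^{\theta S}\!\!\int_0^{\theta T}\psi_e''(r+s-s')\,ds'\,ds\le C\beta\,\theta T\,\Phi(\theta S).
\end{align*}
All the arguments are values of $r_e$ on the box $Q$, and the last step uses $r+s-s'\ge(r+s)/2$.

Choose $a\in[i,j-1]$ with the largest $z:=|\delta_a|$. Then $T\le K\min(r,z)$. Also $\Phi(\theta S)\le K\Phi(\theta z)$, because $\Phi$ is increasing and concave. Thus
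\begin{gather}\label{eq:loss}
\cD(\psi_e)\le C\theta K^2\beta\min(r,z)\,\Phi(\theta z).
\end{gather}

We compare this with $G_a$. Let $b=\min(r,z)/4$. The image of Lebesgue measure on $[0,\theta z]\times[0,b]$ under addition is supported in $[0,z/2]$, and its density at $s$ is at most $\min(s,\theta z)$. On $[0,z/2]$, the weight in \eqref{eq:gain} is at least $\frac12\min(s,\theta z)$. Since $y_a\le r$, we also have $h_a''(y_a+s\operatorname{sgn}\delta_a)\ge\Gamma^{-1}\beta g(r+s)$. Therefore
\[
G_a\ge\frac{\beta}{2\Gamma}\int_0^{\theta z}\!\!\int_0^bg(r+s+s')\,ds'\,ds\ge c\beta\min(r,z)\,\Phi(\theta z),
\]
where we used $r+s+s'\le2(r+s)$. With \eqref{eq:loss}, this gives $\cD(\psi_e)\le C\theta K^2G_a$.

Each $a$ is chosen by at most $K^2$ near pairs. Adding the three contributions, we obtain
\[
\cD(F)\le(-1+C\theta R^5+C\theta K^4)\sum_aG_a\le0.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:contraction}
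For an $R$-admissible splitting and every probability measure $\nu$ on $Q$,
\[
\KL(\nu P)\le\Big(1-\frac{c}{NR^{10}}\Big)\KL(\nu).
\]
\end{theorem}

\begin{proof}
By Theorem \ref{thm:balance}, $P_a=\tau\Pi_a+(1-\tau)P_a'$, where $\tau=cR^{-5}$ and $P_a'$ is a Markov kernel preserving $\mu$. Relative entropy is convex and does not increase under $P_a'$. Hence
\[
\KL(\nu P)\le\frac{\tau}{|\cA|}\sum_a\KL(\nu\Pi_a)+(1-\tau)\KL(\nu).
\]
Now apply Lemmas \ref{lem:entropy} and \ref{lem:key}.
\end{proof}

\subsection{The algorithm and its cost}

We count each of the following as one operation: an arithmetic operation or elementary function of real numbers, a uniform random number, and an evaluation of $u,u',V$ or $V'$.

\begin{algorithm}[H]
\caption{(Random-batch gap sampler with accuracy $\eps'$)}\label{alg}
\begin{algorithmic}[1]
\State Draw $y$ uniformly from $Q^+=\prod_a(y_a^\circ,y_a^\circ+d_a)$
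\For{$n=1,\dots,\lceil CNR^{10}\log(N/\eps')\rceil$}
\State Choose $a\in\cA$ and $t^*\in J_a$ uniformly
\State Draw the nonzero counts $n_e$ by thinning, as described below
\State Set $y_a\leftarrow t^*$ with probability \eqref{eq:acc}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:cost}
For an $R$-admissible splitting and $0<\eps'<1$, the output of Algorithm \ref{alg} is within total variation distance $\eps'$ of $\mu$. If each of $r_e^\circ,D_e,d_a,f_a$ is available in $O(1)$ operations, the expected cost is at most $CNR^{17}\log(N/\eps')$.
\end{theorem}

\begin{proof}
Since $F(y^\circ)=0$, Lemma \ref{lem:density} gives $F\le CNR^5$ on $Q^+$. By (S2), $F\ge-NR$ on $Q$. Also $|Q|\le2^N|Q^+|$. The initial relative entropy is therefore at most $CNR^5\le CN^6$. Theorem \ref{thm:contraction} and Pinsker's inequality give the accuracy.

We store the gaps in a binary tree of partial sums. Changing a gap, or computing any $r_e$, then costs $O(\log N)$. An index with law $\omega_a/|\omega_a|$ can be drawn in $O(\log N)$ operations, by bisection in one table of harmonic numbers.

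To generate the batch, draw a Poisson number of ordered pairs $(i,j)$ of independent such indices, with mean $(B+2)R|\omega_a|^2$. Discard the pairs with $i\ge j$. In model (D), also draw a Poisson number of single indices, with mean $(B+2)R|\omega_a|$. Each term $e$ now appears an independent $\mathrm{Poisson}((B+2)m_e)$ number of times. Keep only the far terms $e\sim a$, and keep each of their appearances with probability $\rho_e(t)/((B+2)m_e)$. This produces the counts $n_e$.

The expected number of candidates is $(B+2)B\le CR^6$, and at most $K^2$ near terms change. So a move has expected cost at most $CR^7$, from every state.
\end{proof}

It remains to compare $\mu$ with the Gibbs measure. The functions $\phi_e$ grow only linearly, so one must exclude that $\mu$ puts its mass where they differ from $\psi_e$. Log-concavity does this. For $t>0$ let
\[
Q_t=\{y\in Q:\ |r_e-r_e^\circ|\le tw_e\text{ for all far }e\},
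\]
with the additional constraint $y_N\ge1-t/2$ in model (P).

\begin{lemma}\label{lem:transfer}
Suppose that $Q_{N^2}=Q$. Let $\pi'$ be a probability measure whose restriction to $Q_1$ is proportional to that of $\mu$. If $\pi'(Q_{1/2})\ge1-\eta$ with $\eta<1$, then $\|\mu-\pi'\|_{\mathrm{TV}}\le2N^2\eta$.
\end{lemma}

\begin{proof}
The set $\{(t,y):y\in Q_t\}$ is convex. By Pr\'ekopa's theorem, $t\mapsto\mu(Q_t)$ is log-concave. We have $\mu(Q_{1/2})/\mu(Q_1)=\pi'(Q_{1/2})/\pi'(Q_1)\ge1-\eta$. Hence
\[
1=\mu(Q_{N^2})\le\mu(Q_1)(1-\eta)^{-2N^2}.
\]
So both measures give $Q_1$ mass at least $1-2N^2\eta$. Their conditional laws on $Q_1$ agree, and the claim follows.
\end{proof}

By (S3), $|r_e-r_e^\circ|\le NRw_e\le N^2w_e$ on $Q$. The hypothesis $Q_{N^2}=Q$ is thus automatic in model (D). In model (P) it holds as soon as all $d_a\le N/2$.

\section{Applications}\label{sec:ex}

In this section $\Lambda=\log(N/\eps)$, and constants may depend on the fixed parameters of each theorem. We use the following elementary fact about rejection. If two laws are within total variation distance $\eps'$, and a draw is accepted with a probability that always lies in $[q,1]$, then the laws of the accepted draws are within $2\eps'/q$. The expected number of draws is at most $1/q$.

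\subsection{Periodic Riesz and log gases}

In model (P), let $\hat\pi$ be the law with density proportional to $\ee^{-\beta H}$ on the simplex $\{y_a>0,\ y_1+\dots+y_N=N\}$. It is log-concave and invariant under cyclic shifts of the gaps. A sample of $\hat\pi$ becomes a sample of $\pi$ after a uniform rotation and a uniform relabeling of the particles.

Put $\alpha'=\min(\alpha,1)$. For a pair $e=\{i,j\}$, let $k_e=\min(j-i,N-j+i)$. We need the following rigidity estimate. It is close to results in \cite{B1,B2,Pei}, and we prove this version in Appendix \ref{app:rigid}.

\begin{lemma}\label{lem:rigid}
Consider model (P) with $N\ge3$, $\beta>0$ and $0<\eps\le1/2$, and let $\eta=(\eps/N)^{10}$. There are $M=C\Lambda$ and $W=C\Lambda^{(\alpha+5)/2}$, with constants depending only on $\alpha$ and $\Gamma$, such that with $\hat\pi$-probability at least $1-N^2\eta$,
\[
\max_{a\le N}y_a\le M\quad\text{and}\quad|r_e-(j-i)|\le\tfrac12W\beta^{-1/2}k_e^{\alpha'/2}\ \text{ for all pairs }e=\{i,j\}.
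\]
\end{lemma}

\begin{theorem}\label{thm:periodic}
Fix $\alpha,\sigma\ge0$, $\Gamma\ge1$ and $\beta_0>0$. There are $c,C,N_0>0$ with the following property. For every $N\ge N_0$, every kernel as in model (P), every $\beta\ge\beta_0$ and every $\eps\in[\exp(-N^c),1/2]$, one can generate a configuration whose law is within total variation distance $\eps$ of $\pi$, using at most
\[
CN\log^C(N/\eps)
\]
operations in expectation.
\end{theorem}

\begin{proof}
\emph{The splitting.} Take $y_a^\circ=1$, $A=160\Lambda$, $K=\lceil4W^2/\beta_0\rceil$, and
\[
d_a=W\beta^{-1/2},\qquad w_e=W\beta^{-1/2}k_e^{\alpha'/2},\qquad
D_e=\big[r_e^\circ-w_e,\ \min(r_e^\circ+w_e,N-\tfrac12)\big].
\]
We claim that this splitting is $R$-admissible with $R=C\Lambda^C$. By taking $c$ small and $N_0$ large, we may assume that each fixed power of $\Lambda$ occurring below is at most $\sqrt N$.

For near pairs, $r_e\le K(1+d_a)\le N/2$ on $Q$, which gives (S1). The equally spaced configuration is a critical point of $H$, because $u'(k)=-u'(N-k)$. So $f_a=0$. Since $\beta d_a^2=W^2$ and $d_a\le W\beta_0^{-1/2}$, (S2) holds.

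For (S3), let $e=\{i,j\}\sim a$ be far, and put $k=k_e$. Clearly $d_a\le w_e$. If $k>K$, then $w_e\le k/2$. In this case $L_e\le C\beta k^{-\alpha-2}$ and
\[
d_aw_eL_e\le CW^2k^{\alpha'/2-\alpha-2}\le CW^2k^{-2}.
\]
If $k\le K$, then $\min(r,N-r)\ge1/2$ on $D_e$. In this case $L_e\le C\beta+2A\le C\Lambda\beta$ and $d_aw_eL_e\le C\Lambda W^2K^3k^{-2}$.

Finally, $k^{-2}\le4\omega_a(e)$. Indeed, if $k=j-i$, then $|i-a|,|j-a|\le k$. If $k=N-j+i$, then $\hat\imath,\hat\jmath\le k$. This proves (S3).

\emph{The target of the chain.} Define
\[
\chi(t)=\exp[-A(1-t)_+^2],\qquad\bar\chi(y)=\frac1N\sum_{a=1}^N\chi(y_a),\qquad q=\frac1{\ee M\sqrt A}.
\]
The gaps have average one. If they are all at most $M$, then at least a fraction $1/(M\sqrt A)$ of them exceed $1-A^{-1/2}$, and so $\bar\chi\ge q$. By cyclic invariance and Lemma \ref{lem:rigid}, $\mathbb E_{\hat\pi}\chi(y_N)=\mathbb E_{\hat\pi}\bar\chi\ge q/2$.

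Let $\pi'\propto\chi(y_N)\hat\pi$. On $Q_1$ we have $y_N\ge1/2$, so every far $r_e$ lies in $D_e$. Thus $\pi'$ is proportional to $\mu$ on $Q_1$. When $y_N<3/4$, we have $\chi(y_N)\le\ee^{-A/16}=\eta$. Lemma \ref{lem:rigid} now gives
\[
1-\pi'(Q_{1/2})\le\frac2q(N^2+1)\eta\le N^3\eta .
\]
By Lemma \ref{lem:transfer}, $\|\mu-\pi'\|_{\mathrm{TV}}\le2N^5\eta\le\eps/N^2$.

\emph{The final rejection.} Run Algorithm \ref{alg} with $\eps'=\eps/N^2$. Accept its output with probability $\min(1,q/\bar\chi(y))\in[q,1]$, and repeat independently until acceptance. Then rotate and relabel uniformly.

Suppose first that the draws have law exactly $\pi'$. Cyclic shifts of $y$ produce the same output law, so we may average the density over them. The output law is then that obtained from $\hat\pi$ reweighted by
\[
\bar\chi\min(1,q/\bar\chi)=\min(\bar\chi,q).
\]
This weight equals its maximum $q$ with probability at least $1-N^2\eta$. So this output is within $N^2\eta$ of $\pi$.

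The actual draws are within $2\eps/N^2$ of $\pi'$. The total error is at most $N^2\eta+4\eps/(qN^2)\le\eps$. By Theorem \ref{thm:cost}, the expected cost is at most $CNR^{17}\Lambda/q\le CN\Lambda^C$.
\end{proof}

\subsection{The Dyson gas on the line}

We recall the standard facts about the equilibrium measure of model (D); see \cite{BEY}. It is supported on one interval $[E_-,E_+]$. Its density $\varrho$ is comparable to $\sqrt{(x-E_-)(E_+-x)}$, and
\begin{gather}\label{eq:EL}
\tfrac12V'(x)=\mathrm{p.v.}\int\frac{\varrho(z)}{x-z}\,dz,\qquad E_-<x<E_+ .
\end{gather}
Define the quantiles $\gamma_j\in[E_-,E_+]$ by $\int_{E_-}^{\gamma_j}\varrho=j/N$, for $0\le j\le N$. For $1\le j\le N$, put $\ell_j=N^{-2/3}\hat\jmath^{-1/3}$. The cell $[\gamma_{j-1},\gamma_j]$ has length comparable to $\ell_j$, and $N\varrho\le C/\ell_j$ on it.

We use the rigidity theorem of Bourgade, Erd\H{o}s and Yau \cite[Theorem 2.4]{BEY}. It applies to regular one-cut $C^4$ potentials with $V''$ bounded below and sufficient growth, and in particular to model (D). It states that for all $\beta,\xi>0$ there is $c_1>0$ such that, for large $N$ and every $j$, the ordered particles satisfy
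\begin{gather}\label{eq:BEY}
\pi\big(|x_j-\gamma_j|>N^\xi\ell_j\big)\le\exp(-N^{c_1}).
\end{gather}

\begin{theorem}\label{thm:dyson}
Fix $\beta>0$, $\kappa\in(0,1]$ and $V\in C^4(\bbR)$ with $\inf V''>0$. There are $c,C,N_0>0$ with the following property. For $N\ge N_0$ and $\eps\in[\exp(-N^c),1/2]$, given $\gamma_1,\dots,\gamma_N$, one can sample from model (D) within total variation distance $\eps$, using at most $CN^{1+\kappa}$ operations in expectation.
\end{theorem}

\begin{proof}
\emph{The splitting.} Let $\xi=\kappa/40$ and $W=N^\xi$. Put $\ell_e=\sum_{i\in e}\ell_i$ and $\ell_0=\ell_m$. Take $\gamma$ as the reference configuration, and set
\[
w_e=2W\ell_e,\quad D_e=[r_e^\circ-w_e,r_e^\circ+w_e],\quad d_0=2W\ell_0,\quad d_a=2W(\ell_a+\ell_{a+1})\ \ (a\ge1).
\]
The numbers $\ell_j$ increase toward both ends. Changing a gap moves only the particles on the side away from $x_m$. Hence $\ell_a\le C\ell_e$ whenever $e\sim a$.

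Let $e=\{i,j\}\sim a$ and $k=j-i$. Let $n=\min(\hat\imath,\hat\jmath)$. Every index $l\in[i,j]$ has $\hat l\le n+k$. Therefore
\begin{gather}\label{eq:spacing}
\gamma_j-\gamma_i\ge c\,k\,\ell_e(1+k/n)^{-1/3}\ge c\,k^{2/3}\ell_e .
\end{gather}
The first inequality in \eqref{eq:spacing}, and the definition of $\ell_j$, give
\begin{gather}\label{eq:weights}
\frac{\ell_e^2}{(\gamma_j-\gamma_i)^2}\le\frac Ck\Big(\frac1k+\frac1n\Big)\le C\omega_a(e),
\qquad N\ell_l^2\le\frac1{\hat l}\le\omega_b(l)\quad\text{for all }l,b.
\end{gather}

Take $K=\lceil CW^{3/2}\rceil$. By \eqref{eq:spacing}, far pairs have $w_e\le r_e^\circ/2$, so $L_e\le4\beta/(\gamma_j-\gamma_i)^2$. For singletons, $L_e\le CN$, since the intervals $D_e$ lie in a fixed compact set. Thus \eqref{eq:weights} gives (S3) with $R=CW^2$. Since $g(r)=r^{-2}$, $y_a^\circ$ is comparable to $\ell_a$, and $\ell_b\le CK^{1/3}\ell_a$ for $a,b\ge1$ with $|a-b|\le K$, we also have (S1) and (S2), except for the bound on $f_a$.

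For $a\ge m$,
\begin{gather}\label{eq:force}
\frac{f_a}{\beta}=\frac N2\sum_{j>a}V'(\gamma_j)-\sum_{i\le a<j}\frac1{\gamma_j-\gamma_i}.
\end{gather}
Integrate \eqref{eq:EL} against $N^2\varrho(x)$ over $x>\gamma_a$. The part with $z>\gamma_a$ cancels by antisymmetry. So the right side of \eqref{eq:force} becomes zero when each term is replaced by its $\varrho$-average over the corresponding cells.

This replacement changes a singleton term by at most $CN\ell_j$. It changes a pair term with $j-i\ge2$ by at most $C\ell_e/(\gamma_j-\gamma_i)^2$. For the pair $\{a,a+1\}$, both the term and its average are at most $C/\ell_a$. By \eqref{eq:weights}, $\ell_a|f_a|\le C\log^2N$. The same argument works for $1\le a<m$, integrating over $x<\gamma_a$, and for $a=0$, integrating over the whole support. This completes (S2).

\emph{Accuracy.} Choose $c<c_1$. Let $\pi'\propto\ee^{-h_0}\pi$, viewed as a law of $y$. It is proportional to $\mu$ on $Q_1$. By \eqref{eq:BEY}, $1-\pi'(Q_{1/2})\le CN\exp(-N^{c_1})$. Lemma \ref{lem:transfer} gives $\|\mu-\pi'\|_{\mathrm{TV}}\le\eps/N$ for large $N$.

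The numbers $f_a$ are, up to sign, partial sums of the forces on the particles at $\gamma$. The points $\gamma_j$ lie in a bounded interval and are separated by at least a constant times $1/N$. The fast multipole method \cite{GR} therefore computes all $f_a$ to within $\eps/N^2$ in $CN\Lambda^C$ operations. Using these values preserves (S2). It changes $F$ by at most $\eps/N$ on $Q$, and so changes $\mu$ by at most $C\eps/N$.

Run Algorithm \ref{alg} with $\eps'=\eps/N$. Accept with probability $\min(1,\ee^{h_0-1})\ge1/\ee$, repeat until acceptance, and relabel uniformly. For draws from $\pi'$, this reweights $\pi$ by $\min(\ee^{-h_0},\ee^{-1})$, which equals its maximum on $Q$. By \eqref{eq:BEY}, the total error is at most $C\eps/N\le\eps$.

By Theorem \ref{thm:cost}, the expected cost is at most $CN^{1+34\xi}\Lambda+CN\Lambda^C$. This is at most $CN^{1+\kappa}$ if $c$ is small enough.
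\end{proof}

\section{Conclusions}\label{sec:conc}

A splitting of the kernel and random batches suffice to sample periodic one-dimensional gases satisfying \eqref{eq:kernel} at nearly linear total cost, once the moves act on gaps. The bound does not deteriorate as the temperature tends to zero, and it uses no matrix model or series expansion of the kernel. The same chain gives an almost linear sampler for the Dyson gas at fixed temperature in a uniformly convex $C^4$ potential, given the equilibrium quantiles.

The powers of the logarithm are large and have not been optimized, so the results are asymptotic. For Riesz gases in an external potential, Theorem \ref{thm:cost} and Lemma \ref{lem:transfer} would apply given a computable reference configuration with suitable rigidity, which we have not established. The proof relies on the ordering of the particles and on the convexity of $u$. It does not apply to Lennard-Jones fluids or to higher dimensions.

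\appendix

\section{Proof of Lemma \ref{lem:entropy}}\label{app:entropy}

We may assume $\KL(\nu)<\infty$. We may also assume that $\nu$ has a positive density. Otherwise, apply the result to $(1-s)\nu+s\mu$ and let $s\to0$, using the convexity and lower semicontinuity of relative entropy. We identify measures with their densities.

Let $T$ be the Knothe--Rosenblatt map from $\nu$ to $\mu$. Its component $T_a$ depends only on the $y_b$ with $b\le a$. The marginals of $\mu$ are log-concave, with positive continuous densities on open boxes. Hence $y_a\mapsto T_a(y)$ is an increasing, locally absolutely continuous bijection of $J_a$. Almost everywhere, $\nu(y)=\mu(Ty)\prod_a\partial_aT_a(y)$. Equivalently,
\begin{gather}\label{eq:knothe}
\sum_a\log\partial_aT_a(y)-F(Ty)+F(y)=\log\frac\nu\mu(y).
\end{gather}

Put $S_a(y)=y+\theta(T_a(y)-y_a)\mathbf e_a$, and let $\nu^a$ be the image of $\nu$ under $S_a$. This map changes only $y_a$, with derivative $1-\theta+\theta\partial_aT_a\ge(\partial_aT_a)^\theta$. A one-dimensional change of variables gives
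\[
\log\frac{\nu^a}\mu(S_ay)\le\log\frac\nu\mu(y)-\theta\log\partial_aT_a(y)+F(S_ay)-F(y).
\]
Sum over $a$, and use $\cD(F)\le0$ with $\delta=Ty-y$. By \eqref{eq:knothe},
\[
\sum_a\log\frac{\nu^a}\mu(S_ay)\le(|\cA|-\theta)\log\frac\nu\mu(y).
\]
Each logarithm has a $\nu$-integrable negative part. Integration gives $\sum_a\KL(\nu^a)\le(|\cA|-\theta)\KL(\nu)$.

Finally, $\nu^a$ and $\nu\Pi_a$ have the same marginal on the variables other than $y_a$. Under $\nu\Pi_a$, the conditional law of $y_a$ is that of $\mu$. The chain rule gives $\KL(\nu\Pi_a)\le\KL(\nu^a)$. \qed

\section{Proof of Lemma \ref{lem:rigid}}\label{app:rigid}

We begin with the tail bound used in \cite{B1,Pei}. Each gap has mean one, so $\hat\pi(y_a>2)\le1/2$. The function $t\mapsto\hat\pi(y_a>t)$ is log-concave and equals one at $t=0$. It is therefore at most $2^{-t/2}$ for $t\ge2$. With $M=C\Lambda$, the set $\Omega=\{\max_ay_a\le M\}$ has probability at least $1-\eta$. This set is convex and cyclically invariant.

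By cyclic invariance, it suffices to study $r=y_1+\dots+y_k$ for $k\le N/2$. Its mean under $\hat\pi(\cdot\mid\Omega)$ is $k$. Let $v$ be a vector tangent to the simplex, and put $\zeta_i=v_1+\dots+v_{i-1}$. On $\Omega$, the distance on the circle between particles $i<j$ is at most $M(j-i)$. By \eqref{eq:kernel},
\begin{gather}\label{eq:hess}
v^{\mathsf T}\nabla^2H\,v\ge\Gamma^{-1}M^{-\alpha-2}\cE,\qquad
\cE:=\sum_{1\le i<j\le k+1}\frac{(\zeta_j-\zeta_i)^2}{(j-i)^{\alpha+2}} .
\end{gather}
We claim that
\begin{gather}\label{eq:resistance}
(\zeta_{k+1}-\zeta_1)^2\le C\Lambda^2k^{\alpha'}\cE .
\end{gather}
For $\alpha\ge1$, this follows from the Cauchy--Schwarz inequality and the terms with $j=i+1$.

For $\alpha<1$, let $\bar\zeta_I$ be the average of $\zeta$ over an interval $I\subset\{1,\dots,k+1\}$. If $I'\subset I$ and $|I|\le2|I'|$, then
\[
(\bar\zeta_I-\bar\zeta_{I'})^2\le\frac1{|I||I'|}\sum_{i\in I,\,j\in I'}(\zeta_i-\zeta_j)^2\le4|I|^\alpha\cE .
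\]
Each of $\{1\}$ and $\{k+1\}$ is joined to the whole interval by a chain of $O(\log N)$ such inclusions. The triangle inequality gives \eqref{eq:resistance}.

By \eqref{eq:hess} and \eqref{eq:resistance}, $\beta H-\lambda r^2/2$ is convex on $\Omega$, with $\lambda=c\beta\Lambda^{-\alpha-4}k^{-\alpha'}$. By Pr\'ekopa's theorem, the conditional law of $r$ given $\Omega$ is $\lambda$-strongly log-concave. Gaussian concentration for such laws gives
\[
\hat\pi\big(|r-k|>t\mid\Omega\big)\le2\ee^{-\lambda t^2/2}.
\]
For $t=\frac12W\beta^{-1/2}k^{\alpha'/2}$ and $W=C\Lambda^{(\alpha+5)/2}$ with $C$ large, this is at most $\eta$. A union bound over the pairs completes the proof. \qed

\end{document}
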